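\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\sign}{sgn}

\begin{document}
\begin{frontmatter}
\title{An Elementary Proof of the Minimum-Time Law for a Dubins Car Escaping a Circular Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the problem of steering a Dubins car out of a fixed disk as quickly as possible.
A theorem of Molloy and Shames states that the car should turn away from the center at its maximum rate until it points radially outward, and then drive straight.
We prove this theorem, for every initial state inside the disk and every turn radius, by bounding one integral and maximizing one function of a single variable.
No minimum principle, existence theorem, or classification of Dubins paths is used.
The argument also shows that this maneuver maximizes the distance from the center at every instant, and it identifies all minimum-time paths.
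\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A vehicle that finds itself inside a hazardous or monitored zone usually needs to leave by the fastest route.
For a circular zone and a vehicle with constant speed and bounded turn rate, \cite{Molloy2022} found that the answer is a feedback law of the simplest kind: the optimal control is the sign of the difference between the heading and the azimuth.
In this paper, we give a proof of comparable simplicity.

Shortest paths of bounded curvature between two poses were classified by \cite{Dubins1957}, and paths ending tangent to a circle were studied by \cite{Manyam2018} and \cite{Chen2019}.
For the escape problem, \cite{Molloy2022} work with Pontryagin's principle.
They derive costate and transversality conditions, determine the singular controls, and then convert the sign of a costate into a condition on the state.
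The conversion is delicate, because some extremals do not obey the law (see Section~\ref{sec:examples}).

The same problem was later treated by \cite{Weintraub2024},\footnote{We have not had access to the full text of that paper, and so do not compare our argument with theirs.} and it is the stationary-pursuer case of a surveillance-evasion game that \cite{Braun2024} solve using Hamiltonian and adjoint equations.
Related work addresses escape from convex polygons by the method of characteristics \citep{Weintraub2025} and escape by differential drive robots \citep{Ruiz2025}.

Our contribution is a direct proof of the feedback law.
The idea is to bound the \emph{derivative} of the squared range.
Up to a factor of two, this derivative is the inner product of position and velocity, and it has a sharp upper bound involving only the elapsed time and the net change of heading.
One path attains the largest possible value at all times simultaneously, so existence, optimality, and necessity of the law follow from a single integration.

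Two ingredients are borrowed.
Vehicle-fixed coordinates go back at least to \cite{Isaacs1965}, and \citet[Lemma 2]{Braun2024} use them to show that this inner product is monotone under the feedback law.
Estimating the projection of a curve through the turning of its tangent is the classical device behind Schur's comparison theorem (see \citealp{Chern1967}).
Everything we need is proved below.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:ocsol} contains the proof.
Sections~\ref{sec:geo} and~\ref{sec:examples}, which the proof does not use, give its geometric meaning and two examples.
Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}

A Dubins car with speed $v>0$ and maximum turn rate $\omega>0$ has position $(x,y)$ and heading $\theta$ governed by
\begin{align}
\label{eq:dynamics}
\dot x = v\cos\theta, \quad \dot y = v\sin\theta, \quad \dot\theta = -\omega u .
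\end{align}
A control $u$ is \emph{admissible} if it is measurable with values in $[-1,1]$.
Positive values turn the car to the right.
We treat $\theta$ as a continuous real-valued function, write $(r,\phi)$ for the polar coordinates of $(x,y)$, and always wrap the difference $\theta-\phi$ to $(-\pi,\pi]$.

Given $\rho>0$ and an initial state with $r(0)<\rho$, the escape problem is
\begin{align}
\label{eq:problem}
\begin{aligned}
&\inf_{u,\,T} && T\\
&\,\mathrm{s.t.} && u \text{ is admissible and \eqref{eq:dynamics} holds on } [0,T],\\
& && r(T)=\rho, \quad \dot r(T)\geq 0 .
\end{aligned}
\end{align}
Controls that agree almost everywhere produce the same path, and we identify them.

Measuring time in units of $1/\omega$ and length in units of $v/\omega$, we may take $v=\omega=1$.
Define
\begin{align*}
a &\triangleq x\cos\theta+y\sin\theta = r\cos(\theta-\phi),\\
b &\triangleq x\sin\theta-y\cos\theta = r\sin(\theta-\phi),
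\end{align*}
with initial values $a_0$ and $b_0$.
Differentiation gives
\begin{align}
\label{eq:ab}
\tfrac{d}{dt}\,r^2 = 2a, \quad \dot a = 1+ub, \quad \dot b = -ua .
\end{align}
We rotate the plane so that $\theta(0)=0$, which puts the initial position at $(a_0,-b_0)$.
Reflection in the $x$-axis changes the signs of $\theta$, $\phi$, $b$, and $u$, so we may also take $b_0\geq 0$.
We undo this reflection at the end of the main proof.

\section{Optimal Control Solution}
\label{sec:ocsol}

We first describe a candidate path and compare every other path with it.
The feedback law then follows.

\subsection{Structure of Solution via Direct Comparison}

Integrating $\dot x$ and $\dot y$ in the definition of $a$ shows that, under any admissible control,
\begin{align}
\label{eq:identity}
\begin{split}
a(t) ={}& a_0\cos\theta(t)-b_0\sin\theta(t)\\
&+\int_0^t \cos\bigl(\theta(t)-\theta(s)\bigr)\,ds .
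\end{split}
\end{align}
We shall bound this expression using the function
\begin{align*}
g(s)\triangleq a_0\cos s+(1+b_0)\sin s-s, \quad s\in[0,\pi].
\end{align*}
For $s<\pi$ and $z=\tan(s/2)$, we have
\begin{align}
\label{eq:quadratic}
(1+z^2)\,g'(s)=b_0-2a_0z-(2+b_0)z^2 .
\end{align}
The roots of this quadratic are $(-a_0\pm\ell)/(2+b_0)$, where
\begin{align*}
\ell\triangleq\sqrt{a_0^2+b_0^2+2b_0}\;\geq\;|a_0|,
\end{align*}
so one is nonpositive and the other is nonnegative.
Setting
\begin{align*}
\tau\triangleq 2\arctan\frac{\ell-a_0}{2+b_0}\in[0,\pi),
\end{align*}
we obtain $g'(\tau)=0$ and
\begin{align}
\label{eq:unimodal}
g'>0 \text{ on } (0,\tau), \qquad g'<0 \text{ on } (\tau,\pi).
\end{align}

The candidate control is $\bar u(t)=1$ for $t<\tau$ and $\bar u(t)=0$ for $t\geq\tau$.
Bars denote quantities along its path.
Thus $\bar\theta(t)=-m(t)$, where $m(t)\triangleq\min\{t,\tau\}$.

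\begin{lem}
\label{lem:candidate}
For all $t\geq0$, $\bar a(t)=t+g(m(t))$.
Moreover, for $t>0$:
\begin{enumerate}
\item[a)] if $t<\tau$, then $\bar\theta(t)-\bar\phi(t)\in(0,\pi)$;
\item[b)] if $t\geq\tau$, then $\bar\theta(t)-\bar\phi(t)=0$ and $\bar r(t)=\ell+t-\tau$.
\end{enumerate}
\end{lem}
\begin{pf}
Substituting $\bar\theta=-m$ into \eqref{eq:identity} gives the formula for $\bar a$.
Comparing it with $\dot a=1+ub$, and noting that $g'(0)=b_0$, we find $\bar b=g'$ on $[0,\tau]$.
So a) follows from \eqref{eq:unimodal}, and $\bar b(\tau)=0$.

Differentiating \eqref{eq:quadratic} at $s=\tau$ gives $-g''(\tau)=a_0+(2+b_0)\tan(\tau/2)=\ell$.
Hence $\bar a(\tau)=\tau+g(\tau)=-g''(\tau)=\ell$.
For $t\geq\tau$, \eqref{eq:ab} now gives $\bar b(t)=0$ and $\bar a(t)=\ell+t-\tau$.
The latter is positive when $t>0$, since $\ell=0$ forces $\tau=0$.
This proves b). \hspace*{\fill}\qed
\end{pf}

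The next lemma is the central estimate.

\begin{lem}
\label{lem:comparison}
For an admissible control and $t\geq0$, let $\delta\in[0,\pi]$ be the angle between the headings at times $0$ and $t$.
Then $a(t)\leq\bar a(t)$, and equality requires $\delta=m(t)$.
\end{lem}
\begin{pf}
By time $s$ the heading has turned through at most $s$.
Hence $\delta\leq t$ and, by the triangle inequality, the angle between the headings at times $s$ and $t$ is at least $\delta-s$.
The integrand in \eqref{eq:identity} is therefore at most $\cos(\delta-s)$ on $[0,\delta]$, and it is at most $1$ on $[\delta,t]$.
Since $\cos\theta(t)=\cos\delta$ and $|\sin\theta(t)|=\sin\delta$,
\begin{align}
\label{eq:key}
\begin{split}
a(t)&\leq a_0\cos\delta+b_0\sin\delta+\sin\delta+(t-\delta)\\
&=t+g(\delta).
\end{split}
\end{align}
By \eqref{eq:unimodal}, the unique maximizer of $g$ on $[0,\min\{t,\pi\}]$ is $m(t)$.
As $t+g(m(t))=\bar a(t)$, both claims follow. \hspace*{\fill}\qed
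\end{pf}

\subsection{Main Result}

We can now prove the theorem of \cite{Molloy2022}, together with the existence of a solution.

\begin{thm}
\label{thm:main}
For all $v,\omega,\rho>0$ and every initial state with $r(0)<\rho$, problem \eqref{eq:problem} has a solution.
Every optimal control satisfies
\begin{align}
\label{eq:law}
u^*(t)=\sign\bigl(\theta(t)-\phi(t)\bigr)
\end{align}
for almost every $t\in[0,T]$, where $\sign 0=0$ and $\theta-\phi$ is wrapped to $(-\pi,\pi]$.
More precisely, it has a piecewise-constant representative that satisfies \eqref{eq:law} at every $t\in(0,T]$.
\end{thm}
\begin{pf}
By Lemma~\ref{lem:candidate}, $\bar r$ is unbounded, so there is a first time $\bar T>0$ at which $\bar r=\rho$.
Necessarily $\dot{\bar r}(\bar T)\geq0$, so $(\bar u,\bar T)$ is feasible.
For any admissible control, \eqref{eq:ab} and Lemma~\ref{lem:comparison} give
\begin{align}
\label{eq:range}
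\bar r^2(t)-r^2(t)=2\int_0^t\bigl(\bar a(s)-a(s)\bigr)\,ds\geq0 .
\end{align}
Thus no path reaches the boundary before $\bar T$, and $\bar u$ is optimal.

Let $u^*$ be any optimal control.
Then \eqref{eq:range} vanishes at $t=\bar T$.
Its integrand is continuous and nonnegative, so $a=\bar a$ on $[0,\bar T]$.
By Lemma~\ref{lem:comparison}, the heading at each $t\in[0,\bar T]$ makes the angle $m(t)<\pi$ with the initial heading.
By continuity, either $\theta=-m$ throughout or $\theta=m$ throughout.
If $\theta=m$ and $\tau>0$, then \eqref{eq:identity} gives $0=\bar a-a=2b_0\sin m$, so $b_0=0$.
Hence the optimal path is the candidate or, when $b_0=0$, possibly its mirror image in the $x$-axis.

By Lemma~\ref{lem:candidate}, the candidate satisfies \eqref{eq:law} for all $t>0$, with $\bar\theta-\bar\phi\neq\pi$.
Reflection therefore changes the sign of both sides of \eqref{eq:law}, so the mirror image satisfies it too.
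This also undoes the normalization $b_0\geq0$. \hspace*{\fill}\qed
\end{pf}

The single instant $t=0$ has no effect on the path.
It is set aside only because $\phi(0)$ is undefined for a car at the center, and because a car aimed at the center may turn either way.

This completes the proof of the main theorem.
We add a description of the optimal paths and a converse, both in the normalization of Section~\ref{sec:problem}.

\begin{cor}
\label{cor:paths}
The minimum-time path is unique, except that there are exactly two when $\theta(0)-\phi(0)=\pi$.
If $\rho<\ell$, it is a single arc.
If $\rho\geq\ell$, it is an arc of length $\tau$ followed by a radial segment of length $\rho-\ell$, and either length may be zero.
Conversely, any admissible control that obeys \eqref{eq:law} almost everywhere until $r$ first equals $\rho$ is optimal.
\end{cor}
\begin{pf}
The mirror image is a second path from the same state exactly when $b_0=0$ and $\tau>0$, that is, when $b_0=0>a_0$.
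Since $\dot{\bar a}\geq1$, the function $\bar r^2$ is convex and so takes the value $\rho^2$ only once.
The description of the path then follows from $\bar r(t)=\ell+t-\tau$ for $t\geq\tau$.

For the converse, \eqref{eq:law} implies that, almost everywhere, $ub=|b|$, with $u=0$ where $b=0<a$ and $|u|=1$ where $b=0>a$.
These properties are unchanged by reflection.
By \eqref{eq:ab}, $\dot a\geq1$ and $\frac{d}{dt}b^2=-2a|b|$.
So once $b=0\leq a$, we have $b=0$ and $u=0$ from then on.
This settles the case $b_0=0\leq a_0$, in which $\tau=0$.

Otherwise $\tau>0$, and $b\neq0$ on some interval $(0,\varepsilon)$.
This is clear if $b_0>0$.
If $b_0=0>a_0$, then $b^2$ is initially nondecreasing, and it cannot remain zero because that would give $|\dot b|=|a|>0$.
Reflecting if necessary, we may assume $b>0$ on $(0,\varepsilon)$.
Then $u=1$ until $b$ vanishes, which by Lemma~\ref{lem:candidate} happens at time $\tau$ with $a=\ell\geq0$, unless the car has already escaped.
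Hence $u=\bar u$. \hspace*{\fill}\qed
\end{pf}

\section{Geometric Interpretation}
\label{sec:geo}

The candidate begins on the unit circle centered at $c=(a_0,-b_0-1)$.
Since $\|c\|^2=\ell^2+1$, the number $\ell$ is the length of a tangent from the origin to this circle.
The car follows the circle to the point of tangency at which it is moving away from the origin, and then continues along the tangent line.

This construction does not involve $\rho$, and \eqref{eq:range} explains why.
At every instant, the candidate is at least as far from the origin as any other admissible path from the same state.
This holds even during an initial phase in which the range is decreasing.
The same path is therefore the first to cross every concentric circle that encloses the starting point.

\section{Illustrative Examples}
\label{sec:examples}

Our first example is one of the cases simulated by \cite{Molloy2022}, with $v=1$~m/s, $\omega=\pi$~rad/s, $\rho=1$~m, and initial state $(0.25,0,\pi)$.
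In normalized units, $a_0=-\pi/4$, $b_0=0$, $\ell=\pi/4$, and the radius is $\pi$.
Corollary~\ref{cor:paths} gives two optimal paths, each lasting
\begin{align*}
\tfrac{2}{\pi}\arctan\tfrac{\pi}{4}+\tfrac34\approx1.17\text{ s},
\end{align*}
against $1.25$~s for driving straight through the center.

The second example shows why comparing paths is useful.
Take $v=\omega=1$, $\rho=3$, and initial state $(-2,1,0)$.
Without reflecting, a full right turn has $a=-2\cos t$ and $b=2\sin t-1$.
It points radially outward at $t=5\pi/6$, and driving straight from there gives escape at $T=5\pi/6+3-\sqrt3\approx3.89$.
This path satisfies the minimum principle, including transversality, for the Hamiltonian $1+\lambda_x\cos\theta+\lambda_y\sin\theta-\lambda_\theta u$ with
\begin{align*}
(\lambda_x,\lambda_y)&=-\bigl(\cos\theta(T),\sin\theta(T)\bigr),\\
\lambda_\theta(t)&=1-\cos\bigl(\theta(t)-\theta(T)\bigr).
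\end{align*}
Nevertheless, it violates \eqref{eq:law} on $[0,\pi/6)$.
At $t=\pi/6$ the wrapped angle $\theta-\phi$ changes sign by passing through $\pi$, a possibility that the continuity argument of \cite{Molloy2022} does not address.
Our proof needs no separate treatment of such extremals, since Lemma~\ref{lem:comparison} applies to every path.
Here the optimal path turns left and takes
\begin{align*}
2\arctan\tfrac{2+\sqrt7}{3}+3-\sqrt7\approx2.35 .
\end{align*}

\section{Conclusions and Future Work}
\label{sec:conclusion}

The minimum-time law for a Dubins car leaving a disk follows from the estimate \eqref{eq:key} and the sign of a quadratic.
It would be interesting to know whether a similar estimate can replace the adjoint analysis in the game of \cite{Braun2024}, where the disk moves to delay the escape.

\end{document}
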